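\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\title{\bf Zero-Shot Safety Guarantees for Cascade Dynamical Systems\\ without a Bound on Reference Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the safety of a policy that is trained on a reduced-order model of a cascade system and deployed on top of a tracking controller. Rabiei, Mishra and Paternain bound its failure probability by the training tolerance $\delta$ plus a term that grows with the total variation of the commanded reference. We consider outer dynamics made of a linear part, a bounded measurable input nonlinearity and Gaussian input noise. We show that it suffices to control signed sums of the tracking error, and that these act on $\delta$ as a factor. The earlier bound is a special case of the result. For a linear inner loop with time constant $\tau$ that enters the outer dynamics linearly, the failure probability over a fixed duration is at most $\delta\exp(O(\sqrt\tau\log\frac{1}{\tau\delta}))$. This holds uniformly over sampling periods, safe sets and policies, including randomized and discontinuous ones, for which bounds on the divergence between trajectory laws need not vanish with $\tau$. A two-dimensional example shows that the dependence on the lag, the error size and the horizon is optimal up to a logarithmic factor.
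\end{abstract}

\section{Introduction}

Reinforcement learning (RL) for a cascade system becomes cheaper when the inner state is treated as an input during training. At deployment a low-level controller tracks the commanded value, and its lag may invalidate the safety certificate obtained in training. Building on their analysis of performance \cite{rmp25}, Rabiei, Mishra and Paternain \cite{rmp26} showed that a failure probability $\delta$ in training becomes at most
\begin{equation}\label{eq:old}
\delta+\frac{L}{1-\alpha}(e_0+\beta D)
\end{equation}
after deployment. Here $L$ is a Lipschitz constant of the outer kernel, $\alpha$ and $\beta$ describe the inner loop, $e_0$ is the initial error, and $D$ bounds the expected total variation of the reference. They point out that $D$ is difficult to certify because the reference is generated in closed loop. It can also be large. If the policy randomizes at every step, $D$ is proportional to the number of steps, and no choice of $\delta$ compensates for the second term.

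Other work on layered safety lifts deterministic barrier certificates or error tubes to the full-order plant \cite{molnar,digregorio,ames,pabon}, or bounds the expected distance between the outputs of two stochastic layers \cite{stamouli}. For arbitrary policies and safe sets under Gaussian noise, the strongest tool we know is adaptive Gaussian composition \cite{smith,koskela}. It gives the bound
\begin{equation}\label{eq:energy}
\Phi\bigl(\Phi^{-1}(\delta)+\sqrt{\mathcal E}\bigr),
\end{equation}
where $\Phi$ is the standard normal distribution function and $\mathcal E$ is an almost sure bound on the sum of squared tracking errors, in units of the noise. Both \eqref{eq:old} and \eqref{eq:energy} compare the laws of whole trajectories, and neither benefits when errors cancel.

Tracking errors often do cancel. A stable linear inner loop delivers what was commanded, only late, so its accumulated error stays bounded however fast the reference moves. The idea that oscillating inputs average out is classical \cite{zames}. The difficulty here is that the error depends on the state, while the policy and the safe set may be arbitrarily irregular. Shifted composition \cite{altschuler} compares final states using a Wasserstein--Lipschitz property of the dynamics, which such a policy destroys. For irregular drifts, Cheng, Hao and R\"ockner \cite{cheng} obtain averaging rates when the drift oscillates in time in a prescribed way, and \cite{bencheikh,hao} bound the weak error of Euler schemes. These results give additive errors, and they do not cover a perturbation that cancels only along the realized trajectory.

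This paper makes two contributions. (i) We prove a multiplicative safety guarantee in terms of signed sums of the tracking error. It contains \eqref{eq:old} and needs no bound on the reference variation. (ii) We prove a lower bound that matches it up to a logarithm. To compare the rates, take a chain of integrators, a horizon of $T$ steps and a lag of $\ell\approx1/(1-\alpha)$ steps. Let $\eps$ and $\eta$ bound the one-step error and input relative to the noise. For a rapidly varying reference, the degradation in \eqref{eq:old}, in \eqref{eq:energy} and in this paper is governed, respectively, by
\[
\eps\,\ell\,T,\qquad \eps\sqrt T,\qquad \eps\min\bigl\{\sqrt T,\ \sqrt\ell\,(1+\eta\sqrt T)\bigr\}.
\]
The gain is large under fast sampling, where $\eps\sqrt T$ and $\eta\sqrt T$ are of order one and $\ell\ll T$.

Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:training} describes the reduced-order model. The guarantees are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:analysis}. Section~\ref{sec:examples} applies them to sampled systems and to a quadrotor, and Section~\ref{sec:conclusion} concludes.

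\section{Problem Formulation}\label{sec:problem}

The system has outer state $S_t\in\mathbb R^n$, outer input $A_t\in\mathcal A$ and inner state $X_t\in\mathcal X$. A causal controller $K$ drives $X_t$ toward a reference $X_t^\star\in\mathcal X$. All spaces are standard Borel, and $|\cdot|$ is the Euclidean norm.

Let $\cF_t$ be the history up to $(S_t,X_t)$, and let $\cG_t$ also include $(A_t,X_t^\star)$. A \emph{policy} is a sequence of Borel kernels $\pi_t$: given $\cF_t$, the pair $(A_t,X_t^\star)$ has law $\pi_t(\cdot\mid S_t)$. In the reduced-order model, $S_{t+1}$ is drawn from a kernel $\PP_R(\cdot\mid S_t,A_t,X_t^\star)$. We use the subscripts $R$ and $K$ for the reduced-order model and the full-order closed loop under the same policy.

\begin{assumption}\label{as:match}
The law of $S_0$ is the same in both models. In the full-order closed loop, the law of $S_{t+1}$ given $\cG_t$ is $\PP_R(\cdot\mid S_t,A_t,X_t)$.
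\end{assumption}

This combines Assumptions 2 and 5 of \cite{rmp26}. Given a horizon $T\ge1$ and Borel safe sets $\mathcal S_t^{\rm safe}$, our aim is to bound the probability under $\PP_K$ of the violation event
\[
\cV:=\bigcup_{t=0}^T\{S_t\notin\mathcal S_t^{\rm safe}\}.
\]
Policies and safe sets may depend on time. The stationary setting is included, and the general one reduces to it by appending a clock to the state.

\section{Reduced-Order Model Training}\label{sec:training}

In \cite{rmp26}, following \cite{paternain}, the policy maximizes a reward subject to
\[
J_c^R(\pi):=\sum_{t=0}^T\PP_R(S_t\notin\mathcal S_t^{\rm safe})\le\delta,\qquad \delta\in(0,1).
\]
We use only the consequence $\PP_R(\cV)\le\delta$. The policy need not be optimal. We consider the following class of reduced-order models.

\begin{assumption}\label{as:gauss}
The kernel $\PP_R(\cdot\mid s,a,x)$ is the law of
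\[
Fs+G\bigl(b(s,a,x)+W\bigr),\qquad W\sim\mathcal N(0,I),
\]
where $F$ is any square matrix, $G$ has full column rank, and $b$ is Borel with $|b|\le\eta$.
\end{assumption}

Gaussian noise is also the example offered in \cite{rmp26} for its Lipschitz hypothesis. The noise may be degenerate, as when it acts on velocities but not on positions. The matrix $F$ enters our bounds through the degree $r\le n$ of its minimal polynomial and through
\[
\chi:=\max\{|\lambda-1|:\lambda\text{ is an eigenvalue of }F\}.
\]
Any number of parallel double integrators has $r=2$ and $\chi=0$.

\begin{remark}
Cancellation cannot help without some structure. Suppose that the outer state becomes unsafe with probability $L|x-a|$ at each step, and that $A_t=X_t^\star$. This kernel is $L$-Lipschitz in total variation, and the reduced-order model never fails. With a deterministic reference and inner loop, the deployed system fails with probability $1-\prod_t(1-L|X_t-X_t^\star|)$, whatever the signs of the errors.
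\end{remark}

\section{Transfer Safety Guarantees}\label{sec:main}

Write $b_t^\star:=b(S_t,A_t,X_t^\star)$. We divide the tracking error seen by the outer state into a part with controlled signed sums and a remainder.

\begin{definition}\label{def:split}
Let $\rho:\mathbb N\to[0,\infty)$ be nondecreasing. A \emph{splitting with modulus $\rho$} is a decomposition
\[
b(S_t,A_t,X_t)-b_t^\star=v_t+z_t,\qquad 0\le t<T,
\]
in which $v_t$ is $\cG_t$-measurable and, almost surely,
\begin{equation}\label{eq:mod}
\Bigl|\sum_{t=i}^{i+k-1}v_t\Bigr|\le\rho(k)\qquad\text{whenever }0\le i<i+k\le T.
\end{equation}
Its two costs are
\[
\kappa(N):=\sum_{j\ge0:\,2^j\le N}\frac{\rho(2^j)}{2^{j/2}},\qquad
\mathcal R:=\min\Bigl\{\sum_{t<T}\E_K\bigl[2\Phi(|z_t|/2)-1\bigr],\ \PP_K(z_t\ne0\text{ for some }t)\Bigr\}.
\]
\end{definition}

A splitting always exists, since one may take $v=0$. If the whole error satisfies \eqref{eq:mod} with probability $1-\delta'$, we may let $v_t$ equal the error until the first step at which \eqref{eq:mod} would fail, and zero from that step on. Then $\mathcal R\le\delta'$. Linear inner loops admit a splitting that is valid for every reference.

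\begin{proposition}\label{prop:linear}
Let $\|x\|_P=(x^\top Px)^{1/2}$ with $P\succ0$, and let $\mathcal X$ be bounded. Suppose that $b(s,a,x)=b_0(s,a)+b_1x$ and that
\[
X_{t+1}-X_t^\star=M(X_t-X_t^\star),\qquad \|M\|_P\le\alpha<1.
\]
Then, for every policy, there is a splitting with $z=0$ and $\rho(k)=\eps\min\{k,\ell\}$, where
\[
\eps=\operatorname{diam}_P(\mathcal X)\max_{\|x\|_P=1}|b_1x|,\qquad \ell=\min\{T,\lceil1/(1-\alpha)\rceil\}.
\]
\end{proposition}
\begin{proof}
Each $v_t=b_1(X_t-X_t^\star)$ has norm at most $\eps$. Moreover, $(I-M)(X_t-X_t^\star)=X_t-X_{t+1}$. The sum in \eqref{eq:mod} therefore equals $b_1(I-M)^{-1}(X_i-X_{i+k})$, whose norm is at most $\eps/(1-\alpha)$.
\end{proof}

We now state the main result.

\begin{theorem}[Multiplicative Transfer Safety Guarantee]\label{thm:main}
There are constants $c,C>0$, depending only on $r$, with the following property. Let Assumptions \ref{as:match} and \ref{as:gauss} hold, let $\pi$ be any policy with $\PP_R(\cV)\le\delta$, and fix a splitting. Choose $\ell,N\in\{1,\dots,T\}$ such that
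\begin{equation}\label{eq:N}
(N-1)(\Lambda\eta^2+\chi)\le c,\qquad\text{where }\Lambda:=\log\frac{e\lceil T/\ell\rceil}{\delta},
\end{equation}
and put $\sigma^2:=\ell\rho(1)^2+\lceil T/N\rceil\kappa(N)^2$. Then
\begin{equation}\label{eq:main}
\PP_K\Bigl(\bigcap_{t=0}^T\{S_t\in\mathcal S_t^{\rm safe}\}\Bigr)\ \ge\ 1-\delta\exp\bigl(C\sigma\sqrt\Lambda\bigr)-\mathcal R .
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofmain}.
\end{proof}

The splitting $v=0$ gives Theorem 1 of \cite{rmp26} with the same constant. That theorem assumes that $\PP_R$ is $L$-Lipschitz in $x$ from $\|\cdot\|_P$ to total variation. It also assumes that $e_t:=\E_K\|X_t-X_t^\star\|_P$ satisfies $e_t\le\alpha e_{t-1}+\beta d_t$, where $d_t$ bounds the expected reference increment and $\sum_t d_t\le D$. When $v=0$ we may take $\sigma=0$, and $2\Phi(|z_t|/2)-1$ is the total variation distance between the kernels at $X_t$ and $X_t^\star$. Hence
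\[
\mathcal R\le L\sum_{t<T}e_t\le \frac{L}{1-\alpha}(e_0+\beta D).
\]
This case uses only the coupling in Lemma~\ref{lem:couple}, which works for arbitrary kernels. The opposite choice, $z=0$, removes both $D$ and the additive term.

\begin{corollary}\label{cor:lag}
In Theorem~\ref{thm:main}, suppose that $z=0$ and $\rho(k)=\eps\min\{k,\ell\}$, as in Proposition~\ref{prop:linear}. Then
\begin{equation}\label{eq:cor}
\PP_K(\cV)\le\delta\exp\Bigl(C\eps\sqrt{\Lambda\,\min\bigl\{T,\ \ell\,\bigl(1+(\Lambda\eta^2+\chi)T\bigr)\bigr\}}\Bigr).
\end{equation}
\end{corollary}
\begin{proof}
Summing two geometric series gives $\kappa(N)\le7\eps\sqrt{\min\{N,\ell\}}$. The largest $N$ allowed by \eqref{eq:N} satisfies $\lceil T/N\rceil\le1+(\Lambda\eta^2+\chi)T/c$ and $N\lceil T/N\rceil\le2T$. Substitute these bounds in $\sigma^2$.
\end{proof}

For the systems of Proposition~\ref{prop:linear}, the right side of \eqref{eq:cor} involves only the plant, the inner loop, $T$ and $\delta$. It does not involve the references that the policy will generate. The next result shows that its rate is essentially the best possible.

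\begin{theorem}[Lower Bound]\label{thm:lower}
For every $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. Let $0<\eps\le\eta$, and let $1\le\ell\le T$ be integers. There are a system, safe sets and a policy satisfying the hypotheses of Corollary~\ref{cor:lag}, with $F=G=I_2$, $J_c^R(\pi)=\delta$ and the scalar inner loop
\[
X_{t+1}=\alpha X_t+(1-\alpha)X_t^\star,\qquad\alpha=1-1/\ell,
\]
such that
\begin{equation}\label{eq:lower}
\PP_K(\cV)\ge\delta+c_\delta\min\bigl\{1,\ \eps\sqrt T,\ \eps\sqrt\ell\,(1+\eta\sqrt T)\bigr\}.
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:prooflower}.
\end{proof}

\begin{remark}\label{rem:single}
For fixed $\delta$ and $\chi=0$, \eqref{eq:cor} and \eqref{eq:lower} determine the worst-case excess $\PP_K(\cV)-\delta$ up to a factor $O(\log(eT/\ell))$. If safety is required at a single time, as it is in the examples that prove Theorem~\ref{thm:lower}, then $\Lambda$ can be replaced by $\log(e/\delta)$. In that case the two bounds match up to constants.
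\end{remark}

\section{Analysis}\label{sec:analysis}

We first compare the two models at the end of a short block. We then compose blocks, and finally pass to the event $\cV$. After deployment the outer state alone need not be Markov, so we work with filtrations.

Through Section~\ref{sec:proofmain}, $C$ denotes constants that depend only on $r$ and may change between lines. They do not depend on $c\le1/16$, which is fixed in the proof of Lemma~\ref{lem:block}. Until Section~\ref{sec:proofmain}, $\Lambda$ may be any number at least one that satisfies the inequality in \eqref{eq:N}. Let $q\le4\Lambda$ be the least even integer with $q\ge2\Lambda$. If $N\ge2$, then
\begin{equation}\label{eq:small}
N\chi\le1/8,\qquad q\eta^2N\le8c\le1.
\end{equation}

\subsection{Preliminary Reductions}

\begin{definition}
A process with filtrations $\cF_t\subset\cG_t\subset\cF_{t+1}$ is \emph{admissible} if the following conditions hold. The state $S_t$ is $\cF_t$-measurable, and $(A_t,X_t^\star,v_t)$ is $\cG_t$-measurable. Given $\cF_t$, the pair $(A_t,X_t^\star)$ has law $\pi_t(\cdot\mid S_t)$. The sequence $v$ satisfies \eqref{eq:mod}, and
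\[
S_{t+1}=FS_t+G(b_t^\star+v_t+W_t),
\]
where $W_t$ is standard Gaussian given $\cG_t$.
\end{definition}

The reduced-order model is the case $v=0$. If we condition an admissible process on a sub-$\sigma$-field of $\cF_i$ that determines $S_i$, its future is admissible and starts from a deterministic state at time $i$.

\begin{lemma}[Removal of the Remainder]\label{lem:couple}
On an extension of the probability space there is an admissible process, started at $S_0$, whose path equals the deployed outer path with probability at least $1-\mathcal R$.
\end{lemma}
\begin{proof}
While the paths agree, give the new process the same actions and the same $v_t$. Given $\cG_t$, the two laws of the next state are at total variation distance $2\Phi(|z_t|/2)-1$. Couple them maximally, using fresh randomness. After the first disagreement, continue the new process as an independent reduced-order model. Replacing a tail of $v$ by zero preserves \eqref{eq:mod}, because $\rho$ is nondecreasing. A union bound gives the first term in $\mathcal R$. The paths cannot separate at a step with $z_t=0$, which gives the second.
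\end{proof}

The next lemma is the discrete Girsanov estimate.

\begin{lemma}[Change of Measure]\label{lem:girsanov}
Let $w_t$ be $\cG_t$-measurable with $\sum_t|w_t|^2\le B^2$ almost surely. There is a measure $\mathbb Q$, equivalent to $\PP$ and equal to it on $\cG_0$, under which each $W_t+w_t$ is standard Gaussian given $\cG_t$. If a random variable has law $\gamma$ under $\mathbb Q$ and law $\phi\,d\gamma$ under $\PP$, then
\begin{equation}\label{eq:girsanov}
\int\phi^a\,d\gamma\le\exp\bigl(\tfrac12\max\{a(a-1),0\}B^2\bigr)\qquad\text{for all }a\in\mathbb R.
\end{equation}
\end{lemma}
\begin{proof}
Put $d\mathbb Q/d\PP=\exp(-\sum_t w_t\cdot W_t-\frac12\sum_t|w_t|^2)$. Completing the square at each step gives the first claim. The variable $(d\PP/d\mathbb Q)^{a-1}$ is the product of $\exp(\frac12a(a-1)\sum_t|w_t|^2)$ and the terminal value of a mean-one exponential $\PP$-martingale. This bounds $\E_{\mathbb Q}(d\PP/d\mathbb Q)^a$. Since $\phi$ is a conditional expectation of $d\PP/d\mathbb Q$, Jensen's inequality gives \eqref{eq:girsanov} for $a\notin(0,1)$. For $a\in(0,1)$ the integral is at most one.
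\end{proof}

Let $g_i:=F^{i-1}G$. We measure a displacement $y$ by the smallest input that produces it in $k$ steps:
\[
|y|_k:=\min\Bigl\{\Bigl(\sum_{i=1}^k|w_i|^2\Bigr)^{1/2}:\ y=\sum_{i=1}^kg_iw_i\Bigr\}.
\]
This is a norm on the subspace where it is finite. It is nonincreasing in $k$, and the minimizer is linear in $y$.

\begin{lemma}[Spreading of Inputs]\label{lem:spread}
Let $k\chi\le1/8$. Then $|g_kw|_k\le C|w|/\sqrt k$ for all $w$. Suppose also that $k\ge r$, that $I\subset(k,2k]$ is an interval of integers, and that every sum of consecutive terms of $(w_i)_{i\in I}$ has norm at most $\rho(k)$. Then
\[
\Bigl|\sum_{i\in I}g_iw_i\Bigr|_k\le C\rho(k)/\sqrt k .
\]
\end{lemma}
\begin{proof}
For $k<r$, use $|g_kw|_k\le|w|$. Otherwise put $m=\lfloor k/r\rfloor\ge k/(2r)$. Let $\lambda_1,\dots,\lambda_r$ be the roots of the minimal polynomial of $F$, with multiplicity. Then $|\lambda_l^m-1|\le e^{1/8}-1<1/4$ and $m|\arg\lambda_l|\le1/4$. The polynomial $Q(x)=\prod_l(x-\lambda_l^m)$ annihilates $F^m$. The Hermite interpolant of the principal power $x^s$ at the roots of $Q$ is
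\[
\sum_{l=0}^{r-1}c_l(s)x^l=\frac1{2\pi\mathrm i}\oint_{|\zeta-1|=1/2}\zeta^s\,\frac{Q(\zeta)-Q(x)}{(\zeta-x)Q(\zeta)}\,d\zeta .
\]
Its coefficients are real for real $s$. Since $|Q|\ge4^{-r}$ on the contour, $|c_l(s)|+|c_l'(s)|\le C$ for $0\le s\le4r$.

For $k\le i\le2k$ and $1\le j\le m$ we have $F^{i-j}=(F^m)^{(i-j)/m}$. Evaluating the interpolant at $F^m$ and averaging over $j$ gives
\[
g_i=\frac1m\sum_{j=1}^m\sum_{l=0}^{r-1}c_l\Bigl(\frac{i-j}m\Bigr)g_{j+lm}.
\]
The indices $j+lm$ are distinct and at most $k$. Hence $|g_iw|_k\le C|w|k^{-1/2}$ and, for $i<2k$, $|(g_{i+1}-g_i)w|_k\le C|w|k^{-3/2}$. Summation by parts proves the last claim.
\end{proof}

\subsection{Comparison over One Block}

The following lemma is the main estimate. Its first step moves past displacements into later noise, in the spirit of shifted composition \cite{altschuler}. Its third step compares the two Duhamel expansions around the Gaussian kernel, as is done for Euler schemes in \cite{bencheikh}. The additional ingredient is a telescoping identity on each dyadic time scale. It uses the cancellation in $v$ without ever shifting the argument of the policy.

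\begin{lemma}[Block Log-Likelihood Ratio]\label{lem:block}
Start an admissible process and the reduced-order model from the same deterministic state. Let $\nu$ and $\mu$ be their state laws after $t\le N$ steps, and put $\kappa=\kappa(t)$. These laws are equivalent. Under either of them, there is a function $\xi$ of $Z:=\log(d\nu/d\mu)$ such that
\[
\E\xi=0,\qquad|Z-\xi|\le C\kappa^2,\qquad\|\xi\|_p\le C\kappa\sqrt p\quad(p=2,\dots,q).
\]
\end{lemma}
\begin{proof}
Take the initial time to be $0$ and the initial state to be $s_0$. If $\kappa=0$, then $v=0$ and $Z=0$. Otherwise we show that, for a constant $C_1$ and under either law,
\begin{equation}\label{eq:claim}
\bigl\|(|Z|-C_1\kappa^2)_+\bigr\|_p\le C\kappa\sqrt p\qquad(p=2,\dots,q).
\end{equation}

\emph{Step 1: A Gaussian reference.} Let $t\ge2$, so that \eqref{eq:small} holds. Put $\Gamma_j=\sum_{l\le j}g_lW_l'$, with independent standard Gaussian vectors $W_l'$, and let $\gamma_j$ be the law of $F^js_0+\Gamma_j$.

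Let $r_0$ be the least power of two with $r_0\ge r$. Let $\mathcal K$ be the set of powers of two in $[r_0,t)$, and put $k^+=\min\{2k,t\}$. The intervals $(k,k^+]$, $k\in\mathcal K$, partition $(r_0,t]$. Define
\[
D_{k,i}:=\sum_{i<l\le k^+}g_lv_{t-l},\qquad k\le i\le k^+.
\]
This vector is $\cF_{t-i}$-measurable, and Lemma~\ref{lem:spread} gives
\begin{equation}\label{eq:D}
|D_{k,i}|_i\le|D_{k,i}|_k\le C\rho(k)/\sqrt k .
\end{equation}
Let $D_{k,k}=\sum_{i\le k}g_iw_{k,i}$ be the representation of least norm. Then
\[
S_t=F^ts_0+\sum_{i=1}^tg_i\Bigl(W_{t-i}+b^\star_{t-i}+v_{t-i}\mathbf 1\{i\le r_0\}+\sum_{k\in\mathcal K,\,k\ge i}w_{k,i}\Bigr).
\]
The drift added to $W_{t-i}$ is $\cG_{t-i}$-measurable. The Euclidean norm of the whole drift sequence is at most $\eta\sqrt t+C\kappa\le B$, where $B:=q^{-1/2}+C\kappa$.

The same construction applies at every time $j\le t$, and also to the reduced-order model. By Lemma~\ref{lem:girsanov}, the admissible and reduced-order laws of $S_j$ have positive densities $\phi_j$ and $\psi_j$ with respect to $\gamma_j$, and both densities satisfy \eqref{eq:girsanov}.

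\emph{Step 2: The case $t=1$ or $p\kappa^2\ge1$.} We claim that, under either law,
\begin{equation}\label{eq:mgf}
\E e^{\lambda|Z|}\le2e^{C_1\lambda^2\kappa^2}\qquad(\lambda\ge1).
\end{equation}
For $t=1$, apply Lemma~\ref{lem:girsanov} with $w_0=v_0$. Then $S_1$ has law $\mu$ under $\mathbb Q$, which gives both equivalence and \eqref{eq:mgf}. For $t\ge2$ and $p\kappa^2\ge1$ we have $B\le C\kappa$. Each $\E e^{\pm\lambda Z}$ is an integral $\int\phi_t^a\psi_t^{a'}d\gamma_t$ with $|a|,|a'|\le2\lambda$, so \eqref{eq:mgf} follows from the Cauchy--Schwarz inequality and \eqref{eq:girsanov}.

Using Jensen's inequality for $\lambda<1$, we obtain $\E e^{\lambda(|Z|-C_1\kappa^2)}\le2e^{C_1\lambda^2\kappa^2}$ for all $\lambda>0$. Now \eqref{eq:claim} follows from $y_+^p\le(p/\lambda)^pe^{\lambda y}$ with $\lambda=\sqrt p/\kappa$.

\emph{Step 3: The case $t\ge2$ and $p\kappa^2<1$.} Here $pB^2\le C$, so $\phi_j$ and $\psi_j$ have norm at most $C$ in $L^{2p}(\gamma_j)$. Put $\Delta_j=\|\phi_j-\psi_j\|_{L^{2p}(\gamma_j)}$, and note that $\Delta_0=0$. Let $p'$ be the exponent conjugate to $2p$. Take a bounded Borel $f$ with $\|f\|_{L^{p'}(\gamma_t)}\le1$, and define
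\[
H_i(x)=\E f(x+\Gamma_i),\qquad\bar H_i(x)=\bigl(\E|f(x+\Gamma_i)|^{p'}\bigr)^{1/p'},\qquad\hat S_i=F^iS_{t-i}.
\]
By the definition of $\gamma_t$ and H\"older's inequality,
\begin{equation}\label{eq:Hbar}
\|\bar H_i(F^i\,\cdot)\|_{L^{p'}(\gamma_{t-i})}\le1,\qquad\E\bar H_i(\hat S_i)\le C.
\end{equation}

Write $\partial_yH(x)=H(x+y)-H(x)$. If $|y|_i,|y'|_i\le C/\sqrt p$, then
\begin{equation}\label{eq:shift}
|\partial_yH_i|\le C\sqrt p\,|y|_i\,\bar H_i,\qquad|\partial_y\partial_{y'}H_i|\le Cp\,|y|_i|y'|_i\,\bar H_i.
\end{equation}
To see this, let $w,w'$ be the least-norm inputs for $y,y'$, and put $\bar w=sw+s'w'$ for $s,s'\in[0,1]$. With $W'=(W_1',\dots,W_i')$,
\[
H_i(x+sy+s'y')=\E[f(x+\Gamma_i)\,\mathcal L],\qquad\mathcal L=e^{\bar w\cdot W'-|\bar w|^2/2}.
\]
The derivative of $\mathcal L$ in $s$ is $\mathcal L\,w\cdot(W'-\bar w)$. Its mixed derivative is
\[
\mathcal L\,\bigl[(w\cdot(W'-\bar w))(w'\cdot(W'-\bar w))-w\cdot w'\bigr].
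\]
We have $\|\mathcal L\|_{6p}\le C$ and $\|w\cdot(W'-\bar w)\|_{6p}\le C\sqrt p\,|w|$. H\"older's inequality and integration in $s,s'$ give \eqref{eq:shift}. All shifts used below are small enough, because $\eta\le q^{-1/2}$ and $\kappa<p^{-1/2}$.

Since $\hat S_{i-1}=\hat S_i+g_i(b_{t-i}^\star+v_{t-i}+W_{t-i})$, telescoping $\E H_i(\hat S_i)$ gives
\begin{equation}\label{eq:duhamel}
\E f(S_t)=H_t(F^ts_0)+\sum_{i=1}^t\E f_i(S_{t-i})+\sum_{i=1}^t\E R_i,
\end{equation}
where
\[
f_i(s)=\int\partial_{g_ib(s,a,x)}H_i(F^is)\,\pi_{t-i}(da,dx\mid s),\qquad
R_i=\partial_{g_iv_{t-i}}H_i(\hat S_i+g_ib^\star_{t-i}).
\]
The reduced-order model satisfies \eqref{eq:duhamel} with the same $f_i$ and with $R_i=0$. By Lemma~\ref{lem:spread}, \eqref{eq:Hbar} and \eqref{eq:shift},
\begin{equation}\label{eq:fi}
\|f_i\|_{L^{p'}(\gamma_{t-i})}\le C\eta\sqrt{p/i}.
\end{equation}

We next bound $\sum_i\E R_i$. For $i\le r_0$, write $R_i$ as a first difference plus a second difference at $\hat S_i$. This gives $\E|R_i|\le C(\sqrt p+p\eta)\rho(1)\le C\sqrt p\,\rho(1)$. For $k\in\mathcal K$, put
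\[
V_i=H_i(\hat S_i)-H_i(\hat S_i-D_{k,i}),\qquad k\le i\le k^+,
\]
so that $V_{k^+}=0$. For $k<i\le k^+$, the term $v_{t-i}$ cancels from
\[
\hat S_{i-1}-D_{k,i-1}=\hat S_i-D_{k,i}+g_i(b_{t-i}^\star+W_{t-i}).
\]
Consequently,
\[
\E[V_{i-1}\mid\cG_{t-i}]-V_i=R_i-\partial_{g_ib^\star_{t-i}}\partial_{-D_{k,i}}H_i(\hat S_i).
\]
Take expectations and sum over $i$. By \eqref{eq:D}, \eqref{eq:Hbar} and \eqref{eq:shift},
\[
\Bigl|\sum_{k<i\le k^+}\E R_i\Bigr|\le\E|V_k|+k\cdot Cp\,\frac{\eta}{\sqrt k}\,\frac{\rho(k)}{\sqrt k}
\le C\sqrt p\,\frac{\rho(k)}{\sqrt k}\bigl(1+\eta\sqrt{pk}\bigr).
\]
By \eqref{eq:small}, $\eta\sqrt{pk}\le1$. Summing over $k$ gives $|\sum_i\E R_i|\le C\kappa\sqrt p$.

Subtract the two versions of \eqref{eq:duhamel}, use \eqref{eq:fi}, and take the supremum over $f$. The argument applies at every time $j\le t$, so
\[
\Delta_j\le C\kappa\sqrt p+C\eta\sqrt p\sum_{i=1}^j\frac{\Delta_{j-i}}{\sqrt i}\le C\kappa\sqrt p+C\sqrt c\,\max_{i<j}\Delta_i .
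\]
Fix $c$ so that the last coefficient is at most $1/2$. Then $\Delta_t\le C\kappa\sqrt p$. The inequality $|\log(x/y)|\le|x-y|/\sqrt{xy}$ now gives
\[
\E_\nu|Z|^p\le\Delta_t^p\Bigl(\int\phi_t^{2-p}\psi_t^{-p}\,d\gamma_t\Bigr)^{1/2}\le\Delta_t^p\,e^{Cp^2B^2}\le(C\kappa\sqrt p)^p.
\]
The bound under $\mu$ is symmetric. This completes the proof of \eqref{eq:claim}.

\emph{Step 4: Centering.} We have $\E_\mu Z\le0\le\E_\nu Z$. Since $(e^z-1)z\le\frac12(e^z+1)z^2$,
\[
\E_\nu Z-\E_\mu Z\le\tfrac12\bigl(\E_\nu Z^2+\E_\mu Z^2\bigr).
\]
For $\kappa\le1$, this and \eqref{eq:claim} give $|\E Z|\le C\kappa^2$ under either law. For $\kappa>1$ the same bound follows directly from \eqref{eq:claim}. Take $\xi=Z'-\E Z'$, where $Z'=\operatorname{sign}(Z)(|Z|-C_1\kappa^2)_+$.
\end{proof}

\subsection{Composition of Blocks}

The block errors add in squares. The argument follows the martingale method used for advanced composition in differential privacy \cite{dwork}.

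\begin{lemma}[Sampled Trajectories]\label{lem:compose}
Start an admissible process and the reduced-order model from the same state law at time $t_0$. Let $t_0<t_1<\dots<t_m\le T$ have gaps at most $N$, and suppose that $\sum_j\kappa(t_j-t_{j-1})^2\le\sigma^2$. For a suitable $C$, put $a=C(\sigma\sqrt q+\sigma^2)$. Then every Borel function $f$ of $(S_{t_0},\dots,S_{t_m})$ with values in $[0,1]$ satisfies
\[
\E f\le e^a\,\E_Rf+ae^{-q},\qquad\E_Rf\le e^a\,\E f+ae^{-q}.
\]
\end{lemma}
\begin{proof}
We may condition on $S_{t_0}$ and assume $\sigma>0$. Put $\kappa_j=\kappa(t_j-t_{j-1})$. The log-likelihood ratio $Z$ of the sampled states is the sum of the conditional log-likelihood ratios of $S_{t_j}$ given the earlier samples. Apply Lemma~\ref{lem:block} to each of them. Under either law, we get $|Z-\sum_j\xi_j|\le C\sigma^2$, where the $\xi_j$ are martingale differences. Their conditional absolute moments of order $p=2,\dots,q$ are at most $(C_2\kappa_j\sqrt p)^p$.

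Let $y_j=\max\{C_2\sigma\sqrt q,\ \|\xi_1+\dots+\xi_j\|_q\}$ and $u_j=e\sqrt q\,\kappa_j/\sigma$. In the binomial expansion of the $q$th power, the term linear in $\xi_j$ has mean zero. Using $\binom qp\le(eq/p)^p$, we obtain
\[
y_j^q\le y_{j-1}^q\Bigl(1+\sum_{p\ge2}(u_j/\sqrt p)^p\Bigr)\le y_{j-1}^q\,e^{3u_j^2}.
\]
For the last inequality, the term $p=2i$ is at most $u_j^{2i}/i!$, and the term $p=2i+1$ is at most $u_j^{2i}/i!+u_j^{2i+2}/(i+1)!$. Since $\sum_ju_j^2\le e^2q$, we get $y_m\le C\sigma\sqrt q$. Thus $\|Z\|_q\le a/e$ under either law, and
\[
\E f-e^a\E_Rf=\E[f(1-e^{a-Z})]\le\E(Z-a)_+\le\frac{\E|Z|^q}{a^{q-1}}\le ae^{-q}.
\]
The second inequality follows by exchanging the two laws.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

By Lemma~\ref{lem:couple}, it suffices to prove $\PP(\cV)\le\delta e^{C\sigma\sqrt\Lambda}$ for an admissible process. Sampling every time in Lemma~\ref{lem:compose} would lose the cancellation. We use instead a last-exit decomposition, a classical device of potential theory \cite{chung}.

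Divide $\{1,\dots,T\}$ into $J=\lceil T/\ell\rceil$ consecutive windows of at most $\ell$ times, and add time $0$ to the first window. Let $T_j$ be the last time of window $j$. Let $h_j(s)$ be the probability that the reduced-order model, started from $s$ at time $T_j$, has no violation after $T_j$. Define
\[
f_j=\mathbf 1\{\text{a violation occurs in window }j\}\,h_j(S_{T_j}).
\]
By the Markov property, $\E_Rf_j$ is the probability that the last violation lies in window $j$. Hence $\sum_j\E_Rf_j=\PP_R(\cV)\le\delta$.

From any starting time, all remaining times of a given window can be sampled using at most $\lceil T/N\rceil$ gaps of length at most $N$, followed by at most $\ell$ gaps of length one. Since $\kappa(1)=\rho(1)$, Lemma~\ref{lem:compose} applies to each $f_j$ with the $\sigma$ of the theorem. With $x=Jae^{-q}$, it gives
\begin{equation}\label{eq:upper}
\E\sum_jf_j\le e^a\delta+x.
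\end{equation}

Now condition on $\cF_i$, on the event that the first violation occurs at time $i$, in window $j_0$. Then $f_{j_0}=h_{j_0}(S_{T_{j_0}})$. For the reduced-order model restarted from $S_i$ at time $i$, the expectations of this function and of the $f_j$ with $j>j_0$ add up to one. The second inequality of Lemma~\ref{lem:compose} therefore gives
\[
\E\Bigl[\sum_jf_j\Bigm|\cF_i\Bigr]\ge e^{-a}(1-x)
\]
on that event. Summing over $i$ and using \eqref{eq:upper}, we obtain
\[
(1-x)\,\PP(\cV)\le e^a(e^a\delta+x).
\]

There is $c'>0$, depending only on $r$, such that $\sigma\le c'\sqrt\Lambda$ implies $a\le C\sigma\sqrt\Lambda\le\Lambda$. In that case $x\le\delta ae^{-\Lambda}\le\min\{\delta a,1/2\}$, because $q\ge2\Lambda$. Using $e^a+a\le e^{2a}$ and $(1-x)^{-1}\le e^{2x}$, we conclude that $\PP(\cV)\le\delta e^{5a}$. If instead $\sigma>c'\sqrt\Lambda$, then $\delta e^{C\sigma\sqrt\Lambda}\ge1$ for $C\ge1/c'$. This proves the theorem.

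For the single-time claim in Remark~\ref{rem:single}, take $\Lambda=\log(e/\delta)$ and apply Lemma~\ref{lem:compose} to the indicator of the violation. This gives $\PP(\cV)\le\delta(e^a+a)\le\delta e^{2a}$, and the same two cases finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}

Take $\mathcal A=\mathcal X=[-\frac12,\frac12]$ and
\[
b(s,a,x)=\bigl(\eps'(x-a),\ \eta'\cos(s_1/\sqrt\ell)\bigr),\qquad 0<\eps'\le\eps/2,\quad 0\le\eta'\le\eta/2.
\]
Then $|b|\le\eta$, and Proposition~\ref{prop:linear} provides the required splitting. Both policies below have $A_t=X_t^\star$. The first coordinate is therefore a Gaussian random walk in the reduced-order model, and it has drift $v_t=\eps'(X_t-X_t^\star)$ after deployment. In this proof, $C$ and the constants in $O(\cdot)$ are absolute.

\emph{The transient term.} Take $\eps'=\eps/2$, $\eta'=0$, $S_0=0$, $X_0=\frac12$ and $X_t^\star=-\frac12$. Impose only the constraint $S_{\ell,1}\le\sqrt\ell\,\Phi^{-1}(1-\delta)$, so that $J_c^R=\delta$. The accumulated drift is $\eps'\ell(1-\alpha^\ell)\ge\eps\ell/4$. Hence
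\begin{equation}\label{eq:low1}
\PP_K(\cV)\ge\Phi\bigl(\Phi^{-1}(\delta)+\eps\sqrt\ell/4\bigr)\ge\delta+c_\delta\min\{1,\eps\sqrt\ell\}.
\end{equation}
This proves the theorem if $\eps\sqrt\ell>1$ or $T<2\ell$. Assume from now on that neither holds.

\emph{The long-horizon term.} Here the lag changes the distribution of the first coordinate at scale $\sqrt\ell$, and the cosine converts this change into a steady drift of the second coordinate. Let $c_1\le1/2$ be a small constant, depending only on $\delta$, and set
\[
\omega=\min\{1,\eta\sqrt\ell\},\qquad\eta'=\frac{c_1\omega}{\sqrt\ell},\qquad\eps'=c_1\min\Bigl\{\eps,\frac1{\omega\sqrt T}\Bigr\}.
\]
Put $u=\eta'\sqrt\ell$ and $w=\eps'\sqrt T$. Then $\eps'\sqrt\ell\le c_1$, $u(1+w)\le2c_1$ and
\begin{equation}\label{eq:uw}
uw=c_1^2\min\{1,\ \eps\sqrt T,\ \eps\eta\sqrt{\ell T}\}.
\end{equation}
Write $\varphi_t=S_{t,1}/\sqrt\ell$. Take $\varphi_0$ uniform on $[0,2\pi]$, $S_{0,2}=X_0=0$ and $X_t^\star=\frac12\sin\varphi_t$. Let $\lambda=e^{-1/(2\ell)}$, so that $\frac13\le\ell(1-\lambda)\le\frac12$.

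For $m=1,2$ we have $\E_K[e^{\mathrm im\varphi_{t+1}}\mid\cF_t]=\lambda^{m^2}e^{\mathrm im\varphi_t}+O(\eps'/\sqrt\ell)$. Iterating gives
\[
\E_K[e^{\mathrm im\varphi_t}\mid\cF_{t-j}]=\lambda^{m^2j}e^{\mathrm im\varphi_{t-j}}+O(c_1).
\]
Since $\E e^{2\mathrm i\varphi_0}=0$, it follows that $\E_K[\sin\varphi_{t-j}\sin\varphi_t]=\lambda^j/2+O(c_1)$ for $0\le j\le t$. Moreover,
\[
X_t=\sum_{j=1}^t(1-\alpha)\alpha^{j-1}X^\star_{t-j},\qquad\sum_{j\ge1}(1-\alpha)\alpha^{j-1}\lambda^j=\frac{\lambda}{\ell(1-\lambda)+\lambda}\le\frac34 .
\]
Therefore $-\E_K[v_t\sin\varphi_t]\ge\eps'(\frac1{16}-Cc_1)\ge\eps'/32$. Expanding the cosine to second order, we get, for small $c_1$,
\[
\E_K\cos\varphi_{t+1}=\lambda\,\E_K\cos\Bigl(\varphi_t+\frac{v_t}{\sqrt\ell}\Bigr)\ge\lambda\,\E_K\cos\varphi_t+\frac{\eps'}{128\sqrt\ell}.
\]
Thus $\E_K\cos\varphi_t\ge\eps'\sqrt\ell\,(1-\lambda^t)/64$. Define $Y=\eta'T^{-1/2}\sum_{t<T}\cos\varphi_t$. Since $T\ge2\ell$,
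\begin{equation}\label{eq:mean}
\E_KY\ge uw/C,\qquad\E_RY=0.
\end{equation}

To bound the fluctuations of $Y$, write $\cos\varphi_{t+1}=\lambda\cos\varphi_t+\zeta_t+O(\eps'/\sqrt\ell)$. Here the $\zeta_t$ are martingale differences with $\|\zeta_t\|_4\le C/\sqrt\ell$, and the last term is absent under $\PP_R$. Sum over $t$ and use Burkholder's inequality in the form $\|\sum_t\zeta_t\|_4^2\le C\sum_t\|\zeta_t\|_4^2$. This gives
\begin{equation}\label{eq:fluct}
\|Y\|_{L^4(\PP_R)}\le Cu,\qquad\|Y\|_{L^4(\PP_K)}\le Cu(1+w).
\end{equation}

In both models, $S_{T,2}/\sqrt T$ is the sum of $Y$ and an independent standard Gaussian. Choose $y_0$ with $\E_R\Phi(y_0+Y)=\delta$, and impose only the constraint $S_{T,2}\le-y_0\sqrt T$. Then $J_c^R=\delta$ and $\PP_K(\cV)=\E_K\Phi(y_0+Y)$. We have $|\Phi(y_0)-\delta|\le Cc_1$. For all sufficiently small $c_1$, therefore, $\Phi'(y_0)$ is bounded below in terms of $\delta$ alone.

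Let $U=\Phi(y_0+Y)-\Phi(y_0)-\Phi'(y_0)Y$, so that $|U|\le Y^2$. We claim that
\[
|\E_KU-\E_RU|\le Cu^2w(1+w).
\]
For $w\ge1$ this follows from \eqref{eq:fluct}. For $w<1$, let $\phi$ be the density of the law of $(\varphi_t)_{t\le T}$ under $\PP_K$ with respect to its law under $\PP_R$. Lemma~\ref{lem:girsanov} gives $\E_R(\phi-1)^2\le e^{w^2}-1\le2w^2$, and the claim follows from the Cauchy--Schwarz inequality and \eqref{eq:fluct}. Together with \eqref{eq:mean}, it yields
\[
\PP_K(\cV)-\delta\ge uw\bigl(\Phi'(y_0)/C-Cc_1\bigr).
\]
Choose $c_1$ small enough that the bracket is at least $\Phi'(y_0)/(2C)$. By \eqref{eq:low1} and \eqref{eq:uw}, one of the two examples satisfies \eqref{eq:lower}. \qed

\section{Examples}\label{sec:examples}

This section evaluates the bounds analytically in two settings.

\subsection{Sampled Systems with a Linear Inner Loop}

Consider a fixed plant as in Proposition~\ref{prop:linear}, sampled with period $h$ over a fixed duration $hT$. Let the inner loop have time constant $\tau=h/(1-\alpha)$. Inputs move the state by $O(h)$ per step, while the noise has size $\sqrt h$. Thus $L,\eps,\eta$ are of order $\sqrt h$, $\chi=O(h)$, and $\ell$ is of order $\tau/h$. For small $\tau$, Corollary~\ref{cor:lag} gives
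\[
\PP_K(\cV)\le\delta\exp\Bigl(O\Bigl(\sqrt\tau\,\log\frac1{\tau\delta}\Bigr)\Bigr),
\]
uniformly in $h\le\tau$, in the policy and in the safe sets. Theorem~\ref{thm:lower} shows that, over plants with the same bounds, $\sqrt\tau$ cannot be replaced by a higher power of $\tau$.

For comparison, let a scalar reference take the values $\pm1$ independently and with equal probability. Then $D$ is of order $1/h$, and the second term of \eqref{eq:old} is of order $\tau h^{-3/2}$. Given the references, the two trajectory laws are Gaussian shifts of each other. Their squared distance is of order one with high probability, because $|X_t-X_t^\star|\ge1$ with conditional probability at least $1/2$ at each step. Hence the total variation distance between the joint laws of states and references stays bounded away from zero as $\tau\to0$, and so does $\mathcal E$ in \eqref{eq:energy}. No sharper estimate of the trajectory divergence used in \cite{rmp26} can give the guarantee above.

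\subsection{Planar Quadrotor with Attitude Control}

Take the quadrotor of \cite{rmp26}, with its semi-implicit Euler scheme of step $h$, and add noise $\varsigma\sqrt h\,W_t$ to the velocities. Some noise is also needed for the Lipschitz hypothesis of that paper. Assumption~\ref{as:gauss} holds with $r=2$ and $\chi=0$, and $b$ is $\sqrt h/\varsigma$ times the acceleration.

Let $\mathsf g$ denote gravity. Suppose that the pitch and its reference satisfy $|\theta_t|,|\theta_t^\star|\le\vartheta\le1$ and $|\dot\theta_t|\le\Omega$, and that the thrust stays within a fraction $\vartheta$ of hover. Then $\eta\le C\mathsf g\vartheta\sqrt h/\varsigma$. The acceleration error differs from $\mathsf g(\theta_t-\theta_t^\star,0)$ by at most $4\mathsf g\vartheta^2$.

The proportional-derivative controller has natural frequency $\omega_n$ and damping ratio $\zeta$. When it starts at rest, its estimate of the reference rate is $(\bar\theta_t-\bar\theta_{t-1})/h$, where $\bar\theta_t\in[-\vartheta,\vartheta]$ is the low-pass filtered reference. Substituting the control law in the pitch dynamics gives
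\[
h(\theta_t-\theta_t^\star)=\Xi_t-\Xi_{t+1},\qquad\Xi_t=\frac{\dot\theta_t}{\omega_n^2}+\frac{2\zeta}{\omega_n}(\theta_{t-1}-\bar\theta_{t-1}).
\]
Put $\tau=\max\{h,\ 4\zeta/\omega_n+\Omega/(\vartheta\omega_n^2)\}$ and $\ell=\min\{T,\lceil\tau/h\rceil\}$. The whole error then has modulus
\[
\rho(k)=\frac{2\mathsf g\vartheta\sqrt h}{\varsigma}\bigl(\min\{k,\ell\}+2\vartheta k\bigr).
\]
Choosing $N$ as in Corollary~\ref{cor:lag}, Theorem~\ref{thm:main} gives
\[
\PP_K(\cV)\le\delta\exp\Bigl(\frac{C\mathsf g\vartheta\sqrt\Lambda}{\varsigma}\Bigl[\sqrt{\tau\bigl(1+\Lambda\mathsf g^2\vartheta^2hT/\varsigma^2\bigr)}+\vartheta\sqrt{hT}\Bigr]\Bigr).
\]
The first term in the bracket is the cost of the lag. The second comes from the nonlinearity of the thrust map and is of higher order in $\vartheta$. The bound requires operating limits, but not the total variation of $\theta_t^\star$.

\section{Conclusion}\label{sec:conclusion}

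For the models of Assumption~\ref{as:gauss}, signed sums of the tracking error control the loss of safety under zero-shot transfer, and they do so multiplicatively. The resulting guarantee contains the bound of \cite{rmp26}. For linear inner loops it dispenses with the reference variation, and for $\chi=0$ and fixed $\delta$ its rate is optimal up to a logarithm. The constants were not optimized, so the improvement is one of order, and a numerical certificate would require tracking them. We leave open the exact logarithmic factor for constraints imposed at many times, and the extension to state-dependent noise.

\end{document}
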